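\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathscr C}
\newcommand{\VV}{\mathscr V}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\head}[1]{\medskip{\it #1}}
\allowdisplaybreaks

\begin{document}

\title[The information in a single subgraph count]{The information in a single subgraph count\\ of a large dynamic Erd\H{o}s-R\'enyi random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mandjes and Wang estimate the on- and off-time distributions of a dynamic Erd\H{o}s-R\'enyi graph from $K$ observations of the number of edges, or of the number of copies of another graph $H$. We determine how much can be gained by the choice of $H$. The graph $H$ is fixed, the on- and off-time distributions are fixed and have full support, the edge density is known, and the number of vertices tends to infinity before $K$ does. In this regime the count of $H$ is statistically equivalent to the edge count, with two exceptions: $H$ consists of two or more disjoint edges, or $H$ consists of two or more disjoint wedges and the edge density is rational. For geometric on- and off-times with non-zero autocorrelation, every exceptional count has a strictly smaller local minimax variance than the edge count. The gain is then always below a factor three, and the count of three disjoint edges approaches this factor as the autocorrelation tends to one.

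\medskip\noindent
{\sc Keywords.} Dynamic random graphs $\circ$ subgraph counts $\circ$ minimax lower bound $\circ$ local limit theorem
\end{abstract}

\maketitle

\section{Introduction}

{\it Model.} We work with the discrete-time model of Mandjes and Wang \cite{MW}. Each of the $\binom N2$ potential edges on $N$ vertices follows its own stationary alternating renewal process, independently of the others. The on-times are distributed as $X$ and the off-times as $Y$, both with finite mean. Let $\one_e(k)$ indicate that edge $e$ is on at time $k$, and put
\[
\varrho:=\E\,\one_e(k),\qquad r(k):={\rm Corr}\big(\one_e(0),\one_e(k)\big).
\]
We assume throughout that $X$ and $Y$ take every value in $\{1,2,\ldots\}$ with positive probability. This covers the geometric, Weibull and Pareto distributions used in \cite{MW}.

For a graph $H$ without isolated vertices, $S_H(k)$ is the number of (not necessarily induced) copies of $H$ at time $k$. The counts of the edge $K_2$, the wedge $P_3$ and the triangle $K_3$ are denoted by $A$, $W$ and $T$. We write $hF$ for the union of $h$ vertex-disjoint copies of $F$.

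\head{Objective.} In \cite{MW} the parameters of $X$ and $Y$ are estimated by the method of moments, first from $A(1),\ldots,A(K)$ and then from wedge or triangle counts, and it is noted that other subgraphs can be treated similarly. We ask how far the accuracy can be improved if one is free to choose both the graph $H$ and the estimator based on $S_H(1),\ldots,S_H(K)$. In a sequel on a regime-switching model, the same authors ask whether some subgraphs consistently lead to lower variances than others \cite[Section 5]{MW2}.

\head{Complications.} After centering and scaling, every subgraph count is asymptotically equal to the edge count. This suggests that the choice of $H$ is immaterial. However, one observes the integer $S_H(k)$ exactly, and a central limit theorem describes only its leading digits. The other digits can matter.

\begin{remark}\label{R1}
For two disjoint edges, $S_{2K_2}=\binom A2-W$. Let $\gamma_{P_3}$ be the sum of $(\one_e-\varrho)(\one_{e'}-\varrho)$ over all wedges $\{e,e'\}$ of the complete graph. Expanding $W$ gives
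\[
S_{2K_2}=\frac{N-3}{N+1}\binom A2-\gamma_{P_3}+O_{\PP}(N).
\]
Consecutive values of the first term are of order $N^2$ apart, whereas $\gamma_{P_3}$ is of order $N^{3/2}$. By rounding one therefore finds $A$ exactly, with high probability, and the remainder gives $\gamma_{P_3}$ to leading order. One count thus contains two uncorrelated time series. \hfill$\Diamond$
\end{remark}

A lower bound has to account for every effect of this kind, for every $H$ and at every scale down to single integers.

\head{Regime.} We fix $H$ and the distributions of $X$ and $Y$, let $N\to\infty$, and only then let $K\to\infty$. The density $\varrho$, which a single count determines up to $O_{\PP}(1/N)$, is treated as known. The lower bounds on the variance then also apply when it is unknown.

\head{Contributions.} Call $H$ {\it exceptional} if $H=hK_2$ with $h\geqslant2$, or if $H=hP_3$ with $h\geqslant 2$ and $\varrho$ is rational. In the regime above we prove the following.
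\begin{itemize}
\item[$\circ$] If $H$ is not exceptional, its count is statistically equivalent to the edge count (Theorem~\ref{T1}). This includes all connected graphs. An exceptional count contains at most three Gaussian time series, with autocorrelations $r$, $r^2$ and $r^3$, of which the edge count contains the first.
\item[$\circ$] For geometric on- and off-times with $r(1)\neq0$, the count of $H$ has a smaller local minimax variance than the edge count if and only if $H$ is exceptional. The gain is less than a factor $3$ for every $H$, and for $H=3K_2$ it tends to $3$ as $r(1)\uparrow1$ (Theorem~\ref{T2}).
\end{itemize}

\head{Literature.} Two lines of work are relevant.
\begin{itemize}
\item[$\circ$] Moment estimators for dynamic random graphs are developed in \cite{MW,MW2,HMW}. Hazra, Kriukov and Mandjes \cite{HKM} prove a functional central limit theorem for subgraph counts, in which all counts of a dense graph become perfectly correlated. By Remark~\ref{R1}, such a theorem does not bound the information in a count. We are not aware of earlier lower bounds for estimators based on $S_H$. Subgraph counts have also been used to detect correlation between two fully observed, unlabeled graphs \cite{BAR,MAO}.
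\item[$\circ$] The decomposition of counts into asymptotically Gaussian `graph factors' is due to Janson \cite{JAN}. For a static graph, local limit theorems were proved for triangles by Gilmer and Kopparty \cite{GK}, for cliques by Berkowitz \cite{BER}, for connected graphs by Sah and Sawhney \cite{SS}, and jointly for connected graphs by Sah, Sawhney and Zhu \cite{SSZ}. The clustering of the values of $S_{2K_2}$ behind Remark~\ref{R1} appears in \cite{SS} as a counterexample to anticoncentration. Our Proposition~\ref{P1} is a version of the theorem of \cite{SSZ} for several dependent snapshots, and its proof uses the methods of \cite{BER,SS,SSZ}. The main new step is to determine which graph factors can be recovered from one count, for an arbitrary and possibly disconnected $H$.
\end{itemize}

\head{Organization.} Section~\ref{PREL} expresses $S_H$ in terms of graph factors. Section~\ref{INFO} classifies the counts, and Section~\ref{GEO} derives the variance bounds. Section~\ref{DISC} discusses the scope of the results. The local limit theorem is proved in Appendix~\ref{APP}.

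\section{Preliminaries}\label{PREL}

In this section we introduce coordinates in which the counts are locally Gaussian, and we compute how strongly $S_H$ depends on each coordinate.

\subsection{Graph factors}
For a graph $F$ with $v(F)$ vertices and $e(F)$ edges, define
\[
\gamma_F:=\sum_{B}\prod_{e\in B}(\one_e-\varrho),\qquad
\sigma_F^2:=\frac{(\varrho(1-\varrho))^{e(F)}N^{v(F)}}{{\rm aut}\,F},
\]
where $B$ runs over the copies of $F$ in the complete graph. A bar denotes a mean, so that $\bar S_F=\varrho^{e(F)}N^{v(F)}(1+O(1/N))/{\rm aut}\,F$. Let $s(F,G)$ be the number of copies of $F$ in $G$. Writing $\one_e=\varrho+(\one_e-\varrho)$ gives
\begin{equation}\label{exp}
S_G=\bar S_G\Big(1+\sum_F s(F,G)\,\frac{\gamma_F}{\bar S_F}\Big),
\end{equation}
with a sum over all non-empty $F$ without isolated vertices, connected or not.

Fix integers $w^*\geqslant2$ and $e^*\geqslant1$. Let $\CC$ be the set of connected graphs with $2,\ldots,w^*$ vertices and at most $e^*$ edges, and let $d:=|\CC|$. We order $\CC$ by number of vertices, then by number of edges, and call $v(F)$ the {\it level} of $F$. The graphs $K_2,P_3,K_3$, when present, come first and are also indexed by $1,2,3$. Put $\gamma:=(\gamma_F)_{F\in\CC}$.

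Points of $\R^d$ are written as $x=\sigma y$, meaning $x_F=\sigma_Fy_F$, and $\partial_F:=\partial/\partial x_F$. {\it All $O$- and $o$-estimates for functions on $\R^d$ refer to $N\to\infty$ and are uniform for $y$ in compact sets.}

\begin{lemma}\label{L1}
For each $G\in\CC$ there is a polynomial $\Psi_G$ on $\R^d$, depending on $N$ and $\varrho$, such that $S_G=\Psi_G(\gamma)$. The difference $\Psi_G(x)-x_G$ involves only coordinates $F$ that precede $G$ and have $e(F)\leqslant e(G)$. Moreover,
\begin{equation}\label{der}
\Psi_G=\bar S_G\big(1+O(1/N)\big),\qquad
\partial_F\Psi_G=\frac{\bar S_G}{\bar S_F}\big(s(F,G)+O(1/N)\big).
\end{equation}
\end{lemma}

\begin{proof}
Give $N$ weight $1$ and a connected factor $\gamma_F$ weight $v(F)/2$. We claim that, for disconnected $F'$, the factor $\gamma_{F'}$ is a polynomial of weight at most $v(F')/2$ in $N$ and in connected factors with fewer vertices and no more edges than $F'$.

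Split $F'$ into vertex-disjoint parts $F_1$ and $F_2$, and expand $\gamma_{F_1}\gamma_{F_2}$. Disjoint pairs of copies give a positive constant times $\gamma_{F'}$. For pairs sharing $i\geqslant1$ vertices, use $(\one_e-\varrho)^2=(1-2\varrho)(\one_e-\varrho)+\varrho(1-\varrho)$. This produces factors $\gamma_{F''}$ (with $\gamma_\emptyset:=1$) multiplied by polynomials in $N$ of degree $i'$, where $i'\leqslant i$ is the number of vertices that have become isolated. Since $v(F'')=v(F')-i-i'$, the claim follows by induction on $v(F')$.

Substituting in \eqref{exp} defines $\Psi_G$, and gives the triangular structure and the first estimate. For the second, let $F'$ be disconnected with $j:=v(F')-v(F)\geqslant1$. Then $\partial_F\gamma_{F'}$ has weight at most $j/2$, and it is constant if $j=1$. In all cases it is $O(N^{j-1})$, so it contributes $O(N^{v(G)-v(F)-1})$ to $\partial_F\Psi_G$.
\end{proof}

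The vector $\gamma$ takes values in
\[
\Lambda:=\{x\in\R^d:\Psi_G(x)\in\Z\text{ for all }G\in\CC\}.
\]
Define $\lfloor x\rfloor_j$ by treating the first $j$ coordinates in turn, lowering $x_G$ by an amount in $[0,1)$ so that $\Psi_G$ becomes an integer. The other coordinates are left unchanged. By Lemma~\ref{L1}, $\lfloor x\rfloor_d\in\Lambda$, and the cubes $x+[0,1)^d$ with $x\in\Lambda$ tile $\R^d$.

Let $Z_F$, for $F\in\CC$, be independent centered stationary Gaussian sequences with covariance functions $r(k)^{e(F)}$, and put $Z:=(Z_F)_{F\in\CC}$. The following is proved in Appendix~\ref{APP}.

\begin{proposition}\label{P1}
For fixed $K$, the total variation distance between the laws of $(\gamma(k))_{k\leqslant K}$ and $(\lfloor\sigma Z(k)\rfloor_d)_{k\leqslant K}$ tends to $0$ as $N\to\infty$.
\end{proposition}

\subsection{The count of a general graph}
Let $H$ have $v$ vertices and components $H_1,\ldots,H_h$, with $v_1\geqslant\cdots\geqslant v_h\geqslant2$ vertices. From now on $w^*:=v-h+1$ and $e^*:=e(H)$. As the last element of $\CC$ we choose a graph $F^*$ obtained by gluing all components together at one vertex.

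We count ordered tuples of vertex-disjoint copies of $H_1,\ldots,H_h$, which only multiplies $S_H$ by a constant. Write the indicator of disjointness as $\prod_{i<j}(1-1\{\text{copies $i$ and $j$ meet}\})$ and expand the product. This gives a sum over partitions of $\{1,\ldots,h\}$. In it, a block $J$ contributes the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of the intersection graph of its copies. That sum vanishes if the intersection graph is disconnected. Otherwise it is non-zero with sign $(-1)^{|J|-1}$, by deletion and contraction; see e.g.\ \cite{SOK}. Hence the count equals $\Psi(\gamma)$, where
\begin{equation}\label{cluster}
\Psi=\sum_{\mathscr P}(-1)^{h-|\mathscr P|}\sum_{(G_J)}c_{\mathscr P,(G_J)}\prod_{J\in\mathscr P}\Psi_{G_J}.
\end{equation}
Here $\mathscr P$ runs over the partitions, $G_J\in\CC$ runs over the connected unions of copies of $(H_i)_{i\in J}$, and the coefficients $c_{\mathscr P,(G_J)}$ are positive integers. We call $\sum_Jv(G_J)$ the {\it order} of a term. It is at most $v-(h-|\mathscr P|)$.

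The graph $F^*$ occurs only for the partition with one block. So, for an integer $b\geqslant1$,
\begin{equation}\label{top}
\Psi=\pm\, b\,\Psi_{F^*}+\big(\text{an integer polynomial in the other }\Psi_G\big).
\end{equation}
For $2\leqslant w\leqslant w^*$ define
\[
\kappa(w):=\min\Big\{j\geqslant0:\ 1+\sum_{i=1}^{j+1}(v_i-1)\geqslant w\Big\},\qquad
a_w:=N^{v-w-\kappa(w)},\qquad s_w:=a_wN^{w/2}.
\]
Note that $a_{w-1}/a_w$ is $N$ or $N^2$, and that $s_w=o(s_{w-1})$.

\begin{lemma}\label{L2}
{\rm (i)} For $F$ of level $w$ we have $\partial_F\Psi=a_w(\beta_F+O(1/N))$ with a constant $\beta_F$. On every level some $\beta_F$ is non-zero.

{\rm (ii)} Let $H=hK_2$ with $h\geqslant3$, or $H=hP_3$ with $h\geqslant2$. Then $\partial_{K_3}\Psi=O(a_4)$, and on level $4$ only trees have $\beta_F\neq0$.
\end{lemma}

\begin{proof}
(i) A term of \eqref{cluster} that involves $x_F$ has a block with $v(G_J)\geqslant w$, hence with $|J|\geqslant\kappa(w)+1$. Its order is therefore at most $v-\kappa(w)$, and \eqref{der} gives the estimate. If the order equals $v-\kappa(w)$, then $h-|\mathscr P|=\kappa(w)$, so all leading contributions have the same sign. One of them is non-zero if $F$ is contained in the graph obtained by gluing $H_1,\ldots,H_{\kappa(w)+1}$ at one vertex. That graph has a connected subgraph on $w$ vertices.

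(ii) A term that involves $x_{K_3}$ or a coordinate of level $4$ has a block with $e(G_J)\geqslant3$. For these $H$ this forces $|J|\geqslant\kappa(4)+1$. Its order is at most $v-\kappa(4)$, with equality only if all $G_J$ are trees. Since $s(F,G)=0$ when $G$ is a tree and $F$ is not, both claims follow from \eqref{der}.
\end{proof}

Suppose that $v_1\leqslant3$ and $w^*\geqslant4$. Then $s_4=a_3$. For bounded $u$ supported on the levels $\geqslant4$,
\begin{equation}\label{ell}
\Psi(x+\sigma u)-\Psi(x)=a_3\big(\ell(u)+o(1)\big),\qquad
\ell(u):=\sum_{v(F)=4}\beta_F\frac{\sigma_F}{N^2}\,u_F .
\end{equation}
The linear form $\ell$ is non-zero and does not depend on $N$.

Finally, let $v_1=3$ and $h\geqslant2$, so that $H$ consists of $h_1$ edges, $h_2$ wedges and $h_3$ triangles. By \eqref{exp}, $(A,W,T)$ is an invertible affine function of $(x_1,x_2,x_3)$. We may thus use $A,W,T$ as the first three coordinates, and then
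\begin{equation}\label{chain}
\bar A\partial_A=\bar A\partial_1-2\bar W\partial_2+3\bar T\partial_3,\qquad
\bar W\partial_W=\bar W\partial_2-3\bar T\partial_3,\qquad \partial_T=\partial_3 .
\end{equation}

\begin{lemma}\label{L3}
Let $v_1=3$ and $h\geqslant2$, and write $\Psi=A^{h_1}W^{h_2}T^{h_3}+R$. Each of
\[
N^{1-v}R,\qquad N^{3-v}\partial_AR,\qquad N^{4-v}\partial_WR,\qquad N^{4-v}\partial_TR
\]
equals a constant plus $O(1/N)$. If $H=hK_3$, the third constant is non-zero. If $H=hP_3$, then $\partial_A\Psi/\partial_W\Psi=\vartheta+O(1/N)$, where $\vartheta:=16(h-1)\varrho$.
\end{lemma}

\begin{proof}
All terms of $R$ have order at most $v-1$, so the first claim follows from \eqref{der} and \eqref{chain}. In a term of order $v-1$, two components share one vertex and the other blocks are singletons.

For $hK_3$ these terms add up to a negative multiple of $T^{h-2}\Psi_G$, where $G$ consists of two triangles with a common vertex. This graph has $10$ wedges and $2$ triangles, and $10-3\cdot2\neq0$.

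For $hP_3$ they add up to $-\binom h2W^{h-2}\sum_Gm_G\Psi_G$. Here $G$ is the path, the star or the third tree on five vertices, and $m_G$ is the number of ordered decompositions of $G$ into two wedges. The values of $m_G/{\rm aut}\,G$ are $1,\frac14,1$, and those of $e(G)-2s(P_3,G)$ are $-2,-8,-4$. Up to factors $1+O(1/N)$ we get $\partial_A\Psi=16\binom h2\varrho^3N^3W^{h-2}$ and $\partial_W\Psi=hW^{h-1}$, with $W=\varrho^2N^3/2$.
\end{proof}

\section{What a single count reveals}\label{INFO}

Fix $K$, and let $U=(U(k))_{k\leqslant K}$ be a sequence whose law depends on the on- and off-time distributions. We say that $S_H$ {\it reveals} $U$ if there are maps $g_N$ such that $(g_N(S_H(k)))_{k\leqslant K}$ converges to $U$ in distribution. We say that $S_H$ {\it can be simulated from} $U$ if there are randomized maps $M_N$ such that the total variation distance between $M_N(U)$ and $(S_H(k))_{k\leqslant K}$ tends to $0$. In both cases the same maps must work for all on- and off-time distributions with the given $\varrho$. If both properties hold, we call $S_H$ {\it equivalent} to $U$.

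Lemma~\ref{L2} suggests what to expect. Level $w$ moves the count in steps of size $a_w$ over a range of size $s_w$. The steps of level $w-1$ should be invisible when $a_{w-1}=o(s_w)$. This condition holds for all $w\geqslant5$. For $w=3,4$ it holds precisely when $v_1\geqslant w$.

Let $Z^{(1)},Z^{(2)},Z^{(3)}$ be independent centered stationary Gaussian sequences with covariance functions $r,r^2,r^3$.

\begin{theorem}\label{T1}
Fix $H$, $K$ and $\varrho$, let $X$ and $Y$ have full support, and let $N\to\infty$. There is an $\omega>0$, depending only on $H$ and $\varrho$, such that the following hold.
\begin{itemize}
\item[(i)] If $H$ is not exceptional, then $S_H$ is equivalent to $Z^{(1)}$.
\item[(ii)] If $H=2K_2$, then $S_H$ is equivalent to $(Z^{(1)},Z^{(2)})$.
\item[(iii)] If $H=hK_2$ with $h\geqslant3$, then $S_H$ reveals $(Z^{(1)},Z^{(2)},\exp({\rm i}\omega Z^{(3)}))$.
\item[(iv)] If $H=hP_3$ with $h\geqslant2$ and $\varrho$ is rational, then $S_H$ reveals $(Z^{(1)},\exp({\rm i}\omega Z^{(3)}))$.
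\item[(v)] For every $H$, the count $S_H$ can be simulated from $(Z^{(1)},Z^{(2)},Z^{(3)})$.
\end{itemize}
\end{theorem}

In the proof we take $Z^{(1)}=Z_{K_2}$ and $Z^{(2)}=Z_{P_3}$. For the graphs in (iii) and (iv), $Z^{(3)}$ is the normalized version of $\ell(Z)$. By Lemma~\ref{L2}(ii) it involves only graphs with three edges, so its covariance function is $r^3$.

\subsection{Recovering the Gaussian sequences}\label{DEC}
By Proposition~\ref{P1}, $(\gamma(k)/\sigma)_{k\leqslant K}$ converges in distribution to $(Z(k))_{k\leqslant K}$. It therefore suffices to recover the relevant functions of $y$ from $\Psi(x)$ up to $o(1)$, for $x=\sigma y\in\Lambda$ and $y$ in an arbitrary fixed box. One then lets the box grow slowly with $N$.

For every $H$, Lemma~\ref{L2} gives $\Psi(x)=\Psi(0)+s_2(cy_1+o(1))$ with $c\neq0$. So $y_1$ can always be recovered.

\head{Disjoint edges.} Let $H=hK_2$ with $h\geqslant2$. Then $\Psi(x)=\Psi(x_1,0,\ldots,0)+O(s_3)$ and $s_3=o(a_2)$. The possible values of $x_1$ differ by integers, so $\Psi(x)$ determines $x_1$ exactly for large $N$. Next solve $\Psi(x_1,t,0,\ldots,0)=\Psi(x)$ for $t$. If $h=2$, then $t=x_2$. If $h\geqslant3$, then Lemma~\ref{L2} and \eqref{ell} give $\beta_{P_3}\ne0$ and
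\[
t=x_2+\ell(y)/\beta_{P_3}+o(1).
\]
Hence $t/\sigma_{P_3}=y_2+o(1)$. Because $x_1$ determines $x_2$ modulo $1$, we also recover $\exp(2\pi{\rm i}\,\ell(y)/\beta_{P_3})$.

\head{Disjoint wedges.} Let $H=hP_3$ with $h\geqslant2$. By Lemma~\ref{L3}, there is a constant $c_0$ with
\[
\partial_W\Psi^{1/h}=\Big(1+\frac R{W^h}\Big)^{1/h-1}\Big(1+\frac{\partial_WR}{hW^{h-1}}\Big)=1+\frac{c_0}N+O(N^{-2}).
\]
Put $D:=(1+c_0/N)^{-1}\Psi^{1/h}-W-\vartheta A$. Lemmas~\ref{L2}(ii) and \ref{L3} give
\[
\partial_AD=O(N^{-1}),\qquad \partial_WD=O(N^{-2}),\qquad\partial_TD=O(N^{-2}).
\]
A unit change of $y_1$ moves $A$ by $O(N)$ and $W,T$ by $O(N^2)$. A unit change of $y_2$ or $y_3$ fixes $A$ and moves $W,T$ by $O(N^{3/2})$. Together with \eqref{ell} this yields
\[
(1+c_0/N)^{-1}\Psi(x)^{1/h}=W+\vartheta A+D_N(y_1)+c_1\ell(y)+o(1),
\]
where $c_1\neq0$ and the known function $D_N(y_1):=D(\sigma_{K_2}y_1,0,\ldots,0)$ has derivative $O(1)$. As $y_1$ is known up to $o(1)$, so is $D_N(y_1)$. If $\varrho$ is rational, choose an integer $L\geqslant1$ with $L\vartheta\in\Z$. Then $L(W+\vartheta A)\in\Z$, and we recover $\exp(2\pi{\rm i}Lc_1\ell(y))$.

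This proves all claims of Theorem~\ref{T1} about what $S_H$ reveals.

\subsection{Smoothing}
For the converse we need two tools. Consider sequences $\Phi$ of measurable real functions on $\R^d$, with the index $N$ suppressed. For $\psi\in L^1(\R^d)$, let $\Phi_*\psi$ be the image of the signed measure $\psi(y)\,{\rm d}y$, and let $\|\cdot\|$ be the total variation norm. We write $\Phi\simeq\Phi'$ if $\|\Phi_*\psi-\Phi'_*\psi\|\to0$ for all $\psi$. We call $\psi$ {\it null} for $\Phi$ if $\|\Phi_*\psi\|\to0$. Since $\|\Phi_*\psi\|\leqslant\|\psi\|_1$, the null functions form a closed subspace, and $\simeq$ need only be checked on continuous $\psi$ with compact support.

\begin{lemma}\label{L4}
Let $\Phi$ and $\Phi'$ be continuously differentiable in one coordinate $y_F$, both with derivative $s(c+o(1))$, where $c\neq0$ and $s=s(N)>0$. If $\Phi-\Phi'=o(s)$, then $\Phi\simeq\Phi'$.
\end{lemma}

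\begin{proof}
Let $\psi$ be continuous with compact support, and fix all coordinates but $y_F$. For large $N$, both functions are strictly monotone on any given bounded interval. On the support of $\psi$ we can write $\Phi'=\Phi\circ f$, where $f$ tends to the identity in $C^1$, uniformly in the fixed coordinates. Hence $\|\Phi'_*\psi-\Phi_*\psi\|\leqslant\|f_*\psi-\psi\|_1\to0$.
\end{proof}

A {\it symmetry} of $\Phi$ is a volume-preserving homeomorphism $\tau$ of $\R^d$, not depending on $N$, with $\Phi\circ\tau\simeq\Phi$.

\begin{lemma}\label{L5}
If $\int\psi g=0$ for every $g\in L^\infty$ that is invariant (almost everywhere) under each symmetry of $\Phi$, then $\psi$ is null for $\Phi$.
\end{lemma}

\begin{proof}
For a symmetry $\tau$ and any $\psi'$, the function $\psi'\circ\tau^{-1}-\psi'$ is null. So a $g\in L^\infty$ that annihilates all null functions is invariant. Now apply the Hahn--Banach theorem.
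\end{proof}

\subsection{Simulating the count}
Put $\Phi_j(y):=\Psi(\lfloor\sigma y\rfloor_j)$. Define a linear map $\Pi$ on $\R^d$ by $\Pi y:=y_1$ if $H$ is not exceptional, by $\Pi y:=(y_1,y_2)$ if $H=2K_2$, and by $\Pi y:=(y_1,y_2,\ell(y))$ otherwise.

\begin{proposition}\label{P2}
Every $\psi\in L^1(\R^d)$ with $\Pi_*\psi=0$ is null for $\Phi_d$.
\end{proposition}

\begin{proof}
For $H=2K_2$ the map $\Pi$ is the identity, so we exclude this case.

\head{Step 1: the last coordinate.} Split $\R^d$ into sets $B_{\boldsymbol c}$ according to the vector $\boldsymbol c$ of residues modulo $b$ of the integers $\Psi_G(\lfloor\sigma y\rfloor_{d-1})$, $G\neq F^*$. By \eqref{top}, $\Phi_d$ is constant modulo $b$ on $B_{\boldsymbol c}$, and $\pm(\Phi_{d-1}-\Phi_d)\in[0,b)$. So on $B_{\boldsymbol c}$ the value of $\Phi_{d-1}$ determines that of $\Phi_d$, and
\[
\|(\Phi_d)_*\psi\|\leqslant\sum_{\boldsymbol c}\|(\Phi_{d-1})_*(\psi1_{B_{\boldsymbol c}})\|.
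\]
Consider the coarser rounding that lowers $x_G$ by an amount in $[0,b)$ so that $\Psi_G\in c_G+b\Z$. The image of $\psi1_{B_{\boldsymbol c}}$ under the original rounding of $d-1$ coordinates differs by $o(1)$ in norm from $b^{1-d}$ times the image of $\psi$ under the coarser one. For continuous $\psi$ with compact support this follows from uniform continuity, since the cells shrink in the $y$-coordinates. It extends to all $\psi$ by density.

We may therefore fix $\boldsymbol c$, use the coarser rounding in the definition of the $\Phi_j$, and prove that $\psi$ is null for $\Phi_{d-1}$.

\head{Step 2: removing the rounding level by level.} Let $d_w$ be the number of coordinates of level below $w$, so that $\Phi_{d_w}$ leaves the levels $\geqslant w$ unrounded. We have $d_2=0$, $d_3=1$ and $d_4=3$, whenever these levels exist. Since $a_{w^*}=1$, Lemma~\ref{L4} with the coordinate $F^*$ gives $\Phi_{d-1}\simeq\Phi_{d_{w^*}}$.

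Next, $\Phi_{d_w}-\Phi_{d_{w-1}}=O(a_{w-1})$. Applying Lemma~\ref{L4} with a coordinate of level $w$ that has $\beta_F\neq0$, we get $\Phi_{d_w}\simeq\Phi_{d_{w-1}}$ whenever $a_{w-1}=o(s_w)$. Consequently
\[
\Phi_{d-1}\simeq\Phi_0\quad\text{if $H$ is connected or $v_1\geqslant4$},\qquad
\Phi_{d-1}\simeq\Phi_3\quad\text{otherwise.}
\]
A translation that fixes $y_1$ changes $\Phi_0$ by $o(s_2)$, so by Lemma~\ref{L4} it is a symmetry of $\Phi_0$. By Lemma~\ref{L5}, the proposition holds whenever $\Phi_{d-1}\simeq\Phi_0$.

\head{Step 3: exceptional graphs.} A translation in the kernel of $\Pi$ leaves the first two rounded coordinates unchanged and moves the third by $O(N^{3/2})$. By Lemma~\ref{L2}(ii) and \eqref{ell}, it changes $\Phi_3$ by $o(s_4)$. It is thus a symmetry of $\Phi_3$, by Lemma~\ref{L4} with a coordinate of level $4$. Lemma~\ref{L5} completes this case.

\head{Step 4: symmetries for the remaining graphs.} It remains to treat non-exceptional $H$ with $v_1=3$ and $h\geqslant2$. Here $a_3=N^{v-3}$ and $\Phi_1\simeq\Phi_0$, so it suffices to show that $\Phi_3\simeq\Phi_1$. For this it is enough that every subsequence has a further subsequence along which $\Phi_3\simeq\Phi_1$.

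Fix a vector $u$ on level $4$ with $\ell(u)=1$. A {\it move} is a translation of $(A,W,T)$ by a vector $\boldsymbol m\in b\Z^3$ with $m_1=O(1)$ and $m_2,m_3=O(N)$. A move commutes with the rounding of the first three coordinates. In the $y$-coordinates it is a translation by $o(1)$, so composing $\Phi_3$ with it gives a sequence $\simeq\Phi_3$.

Suppose a move changes $\Psi$ by $a_3(\theta(y_1)+o(1))$ for an affine function $\theta$. Then, by \eqref{ell} and Lemma~\ref{L4}, the shear $y\mapsto y+\theta(y_1)u$ is a symmetry of $\Phi_3$. We call such a $\theta$ a {\it period}. By Lemma~\ref{L3}, adding $b$ to $W$ (if $h_2>0$) or to $T$ (if $h_3>0$) gives a constant period $\theta_0\neq0$. We now find a second period $\theta_1$ such that $\theta_1(y_1)/\theta_0$ is irrational for almost every $y_1$.
\begin{itemize}
\item[$\circ$] If $H=hP_3$, add $b$ to $A$. This gives $\theta_1=\vartheta\theta_0$, and $\vartheta$ is irrational because $H$ is not exceptional.
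\item[$\circ$] If $H=hK_3$, add $b\lfloor tN\rfloor$ to $W$. By Lemma~\ref{L3}, varying $t\in\R$ gives every constant period.
\item[$\circ$] Otherwise $h_i,h_j>0$ for some $i<j$. Write $(S_1,S_2,S_3):=(A,W,T)$. Take $m_i=b$ if $i=1$ and $m_i=bN$ if $i=2$. Then $z:=h_im_i/\bar S_i$ is asymptotic to a positive multiple of $N^{-2}$. Choose $m_j\in b\Z$ such that $\delta_N:=z+h_jm_j/\bar S_j=O(N^{-3})$, and let the third entry of $\boldsymbol m$ be $0$. By \eqref{exp}, $S_l=\bar S_l(1+lx_1/\bar A+O(N^{-3/2}))$ for $l=1,2,3$. The move therefore changes $\log(A^{h_1}W^{h_2}T^{h_3})$ by
\[
\frac{h_im_i}{S_i}+\frac{h_jm_j}{S_j}+O(N^{-4})=\delta_N+(j-i)\,z\,\frac{x_1}{\bar A}+o(N^{-3}).
\]
It changes $R$ by $a_3$ times a constant, up to $o(a_3)$. Note that $Nx_1/\bar A$ tends to a positive multiple of $y_1$. Along a subsequence on which $N^3\delta_N$ converges, we obtain a period $\theta_1$ with non-zero slope.
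\end{itemize}
A bounded function invariant under both shears has two incommensurable periods on almost every line parallel to $u$, so it is almost everywhere constant on such lines. By Lemma~\ref{L5}, $\psi'(\cdot-tu)-\psi'$ is null for all $\psi'$ and $t$. In other words,
\begin{equation}\label{shift}
\Phi_3(\cdot+tu)\simeq\Phi_3\qquad\text{for all }t\in\R.
\end{equation}

\head{Step 5: removing the rounding on level $3$.} For $\xi\in[0,b)^2$, placed in the coordinates $2$ and $3$, put $\Phi^\xi(y):=\Psi(\lfloor\sigma y\rfloor_3+\xi)$. By Lemma~\ref{L2}, $\Phi^\xi=\Phi_3+a_3(t+o(1))$ for a constant $t=t(\xi)$. So \eqref{ell}, Lemma~\ref{L4} and \eqref{shift} give $\Phi^\xi\simeq\Phi_3$. For continuous $\psi'$ with compact support, uniform continuity gives
\[
\Big\|(\Phi_1)_*\psi'-b^{-2}\int_{[0,b)^2}\Phi^\xi_*\psi'\,{\rm d}\xi\Big\|\to0 .
\]
By dominated convergence, $\Phi_1\simeq\Phi_3$.
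\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{T1}]
Given $\Pi Z(k)$, form $\tilde Z(k)$ by replacing the orthogonal projection of $Z(k)$ on the kernel of $\Pi$ with a fresh standard normal vector. Then output $\Phi_d(\tilde Z(k))$, with the original rounding. This procedure depends on the on- and off-time distributions only through $\varrho$.

The replacement acts on densities as a contraction $\psi\mapsto\tilde\psi$ of $L^1(\R^d)$, with $\Pi_*(\psi-\tilde\psi)=0$. By Proposition~\ref{P2}, $\|(\Phi_d)_*\psi-(\Phi_d)_*\tilde\psi\|\to0$. The same statement for $K$ epochs holds for products $\psi_1\otimes\cdots\otimes\psi_K$ by telescoping, and hence on all of $L^1(\R^{dK})$ by density. Apply it to the density of $(Z(k))_{k\leqslant K}$, which exists by Appendix~\ref{APP}, and use Proposition~\ref{P1}. This shows that $S_H$ can be simulated from $\Pi Z$, which gives (v) and the remaining halves of (i) and (ii).
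\end{proof}

\section{Variance bounds for geometric on- and off-times}\label{GEO}

Let $X$ and $Y$ be geometric with success probabilities $p,q\in(0,1)$. Then $r(k)=\lambda^{|k|}$ with $\lambda:=1-p-q$. Since $p=(1-\varrho)(1-\lambda)$ and $q=\varrho(1-\lambda)$, the task for given $\varrho$ is to estimate $\lambda$. We measure the best attainable accuracy by the local minimax variance
\[
\VV_H:=\lim_{\delta\downarrow0}\,\limsup_{K\to\infty}\,\limsup_{N\to\infty}\,\inf_{\hat\lambda}\sup_{|\lambda'-\lambda|\leqslant\delta}K\,\E_{\lambda'}(\hat\lambda-\lambda')^2,
\]
where $\hat\lambda$ ranges over all estimators based on $S_H(1),\ldots,S_H(K)$.

The sequence $Z^{(j)}$ is now a Markov chain with transition law ${\mathscr N}(\lambda^jz,1-\lambda^{2j})$. Its Fisher information about $\lambda$ per transition is
\[
I_j:=j^2\lambda^{2j-2}\,\frac{1+\lambda^{2j}}{(1-\lambda^{2j})^2}.
\]

\begin{theorem}\label{T2}
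For geometric on- and off-times the following hold.
\begin{itemize}
\item[(i)] If $H$ is not exceptional, then $\VV_H=\VV_{K_2}=(1-\lambda^2)^2/(1+\lambda^2)$.
\item[(ii)] If $H$ is exceptional and $\lambda\neq0$, then $\VV_H<\VV_{K_2}$. In particular,
\[
\frac{\VV_{K_2}}{\VV_{2K_2}}=1+\frac{4\lambda^2(1+\lambda^4)}{(1+\lambda^2)^3}.
\]
\item[(iii)] For every $H$ we have $\VV_H\geqslant(I_1+I_2+I_3)^{-1}>\frac13\VV_{K_2}$.
\item[(iv)] If $H=hK_2$ with $h\geqslant3$, then $\VV_{K_2}/\VV_H\to3$ as $\lambda\uparrow1$ with $\varrho$ fixed.
\end{itemize}
The same claims hold if the upper limits in the definition of $\VV_H$ are replaced by lower limits.
\end{theorem}

\begin{proof}
{\it Step 1: lower bounds.} Suppose that $S_H$ can be simulated from $(Z^{(1)},\ldots,Z^{(j)})$, and put $I:=I_1+\cdots+I_j$. Take a smooth prior on $[\lambda-\delta,\lambda+\delta]$ that vanishes at the endpoints and has finite Fisher information $C_\delta$. We may assume that estimators take values in this interval, so the loss is bounded.

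Composing an estimator with $M_N$ gives a randomized estimator in the Gaussian model. By dominated convergence, the two Bayes risks differ by $o(1)$ as $N\to\infty$, uniformly in the estimator. By the van Trees inequality \cite{GL}, the Bayes risk in the Gaussian model is at least $((K-1)\bar I+C_\delta)^{-1}$, where $\bar I$ is the prior mean of $I$. Letting $K\to\infty$ and then $\delta\downarrow0$ gives $\VV_H\geqslant1/I$.

\head{Step 2: moment estimators.} Suppose that $S_H$ reveals one of the sequences $U$ in Theorem~\ref{T1}. For a continuous function $\varphi$, let $\bar\varphi$ be the average of $\varphi(U(k),U(k+1))$ over $k<K$. Put $\mu(\lambda'):=\E_{\lambda'}\bar\varphi$ and $\nu(\lambda'):=\lim_KK\,{\rm Var}_{\lambda'}\bar\varphi$. For the functions used below, $\mu$ is smooth and the covariances decay geometrically, so the limit $\nu$ is locally uniform and continuous. Call $\mu'(\lambda)^2/\nu(\lambda)$ the {\it efficacy} of $\varphi$, and suppose it is positive.

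For small $\delta$, let $\hat\lambda\in[\lambda-\delta,\lambda+\delta]$ minimize $|\mu(\hat\lambda)-\bar\varphi|$. Then
\[
|\hat\lambda-\lambda'|\leqslant|\bar\varphi-\mu(\lambda')|\big/\min|\mu'|,
\]
with the minimum over the interval. The estimator is a bounded continuous function of $U$. When it is applied to $(g_N(S_H(k)))_{k\leqslant K}$, its risk therefore converges to the risk under $U$. The convergence is uniform in $\lambda'$, because the errors in Subsection~\ref{DEC} depend on a single snapshot, whose law is fixed by $\varrho$, and because \eqref{clt} below is uniform in $\lambda'$. Hence $\VV_H$ is at most the reciprocal of the efficacy.

For functions of independent sequences, the linear combination with weights $\mu'(\lambda)/\nu(\lambda)$ has the sum of the efficacies. For $Z^{(1)}$ and $Z^{(2)}$ we use the score of one transition at $\lambda$, a quadratic polynomial with efficacy $I_1$ and $I_2$, respectively.

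For $\exp({\rm i}\omega Z^{(3)})$ we use $\cos(\omega(Z^{(3)}(k+1)-Z^{(3)}(k)))$. With $a:=\lambda^3$, the increments of $Z^{(3)}$ have covariances $c_0=2(1-a)$ and $c_k=-(1-a)^2a^{|k|-1}$ for $k\neq0$. The cosines thus have mean $\mu=e^{-\omega^2(1-a)}$ and covariances $\mu^2(\cosh(\omega^2c_k)-1)$. Their efficacy is
\[
J:=\frac{9\lambda^4\omega^4}{\sum_{k\in\Z}(\cosh(\omega^2c_k)-1)}.
\]

\head{Step 3: conclusion.} By Theorem~\ref{T1}, $1/\VV_H$ equals $I_1$ for non-exceptional $H$ and $I_1+I_2$ for $2K_2$. It is at least $I_1+I_2+J$ for $hK_2$ with $h\geqslant3$, at least $I_1+J$ for exceptional $hP_3$, and always at most $I_1+I_2+I_3$. Since $I_2$ and $J$ are positive for $\lambda\neq0$, this proves (i) and (ii).

For $|\lambda|=e^{-t}$ we have
\[
I_j=\frac{1+\lambda^{2j}}{4\lambda^2}\Big(\frac j{\sinh jt}\Big)^2,
\]
which is strictly decreasing in $j$. For $\lambda=0$ we have $I_2=I_3=0$. This proves (iii).

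As $\lambda\uparrow1$, the constant $\omega$ stays fixed and $\sum_{k\neq0}c_k^2=O((1-a)^3)$. So the denominator of $J$ is asymptotic to $2\omega^4(1-a)^2$. Each of $I_1$, $I_2$ and $J$ is then asymptotic to $\frac12(1-\lambda)^{-2}$, which proves (iv).
\end{proof}

\begin{remark}
The experiments with subgraph counts in \cite[Section 5]{MW} use $p=0.3$, $q=0.8$, $K=10^4$ and $N=20$. The limiting variance in (i) corresponds to standard deviations $0.0027$ for $p$ and $0.0072$ for $q$. The reported values are $0.0027$ and $0.0072$ for wedges, and $0.0029$ and $0.0076$ for triangles. In that example $\lambda=-0.1$, so the gain from two disjoint edges is only a factor $1.04$. At $\lambda=0.5$ it is $1.54$. \hfill$\Diamond$
\end{remark}

\section{Discussion and concluding remarks}\label{DISC}

For large graphs, wedges, triangles and all other connected subgraphs carry the same information as edges. A disconnected subgraph can carry more, and for geometric on- and off-times the best possible gain is a factor three. We close with three comments.

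\medskip

(i)~The factor three concerns a single count. By Proposition~\ref{P1}, the counts of all graphs with at most $w$ vertices are jointly equivalent to the sequences $Z_F$, with $F$ connected and $v(F)\leqslant w$. In the geometric case, the proof of Theorem~\ref{T2} gives the local minimax variance $1/\sum_FI_{e(F)}$. For $\lambda\neq0$ this tends to $0$ as $w\to\infty$, because the number of connected graphs with $w$ vertices and $3w$ edges grows faster than exponentially.

\medskip

(ii)~For the graphs in parts (iii) and (iv) of Theorem~\ref{T1} we have bounded $\VV_H$ from both sides, but we have not computed it.

\medskip

(iii)~Our results do not cover fixed $N$, sparse graphs, or switching probabilities that vanish as $N$ grows. It would be interesting to know how fast $K$ may grow with $N$ before Theorem~\ref{T1} fails.

\appendix

\section{Proof of the local limit theorem}\label{APP}

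We prove Proposition~\ref{P1}. Fourier inversion on $\Lambda$ follows \cite{SSZ}, and the combination of decoupling with a Taylor expansion follows \cite{BER,SS}. Write $\ee(t):=e^{2\pi{\rm i}t}$, and let $\langle t\rangle$ be the distance from $t$ to $\Z$. Constants $c,C>0$ do not depend on $N$ or on the frequency. We use hypercontractivity \cite[Chapter 10]{ODO}: a polynomial of bounded degree in independent Bernoulli$(\varrho)$ variables satisfies $\|P\|_M\leqslant C_M\|P\|_2$ for each $M<\infty$.

Because $X$ and $Y$ have full support, every trajectory in $\{0,1\}^K$ has positive probability. Hence the matrix $(r(k-l))_{k,l\leqslant K}$ is positive definite. By the Schur product theorem, so is the covariance matrix $\Sigma$ of $(Z(k))_{k\leqslant K}$.

\head{Step 1: inversion.} Let $\boldsymbol\gamma:=(\gamma(k))_{k\leqslant K}$ and $\phi(t):=\E\,\ee(t\cdot\boldsymbol\gamma)$. Two distinct points of $\Lambda$ differ by a non-zero integer in the first coordinate in which they differ. Therefore
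\begin{equation}\label{inv}
\PP(\boldsymbol\gamma=x)=\int_{[-1/2,1/2]^{dK}}\phi(t)\,\ee(-t\cdot x)\,{\rm d}t,\qquad x\in\Lambda^K.
\end{equation}
Put $U:=\boldsymbol\gamma/\sigma$, and fix $\varepsilon>0$ with $(dK+3)\varepsilon<1/2$. We will show that
\begin{equation}\label{clt}
\big|\E\,e^{{\rm i}z\cdot U}-e^{-z^\top\Sigma z/2}\big|\leqslant C(1+|z|)^3N^{-1/2},\qquad z\in\R^{dK},
\end{equation}
with $C$ depending only on $\CC$, $K$ and $\varrho$. We will also show that, for every $L$ and uniformly over $t$ in the cube,
\begin{equation}\label{minor}
\phi(t)=O(N^{-L})\qquad\text{if }\max_{F,k}|t_{F,k}|\,N^{v(F)/2}>N^{\varepsilon}.
\end{equation}
Inserting both estimates in \eqref{inv} shows that $\PP(\boldsymbol\gamma=x)\prod_F\sigma_F^K$ differs from the ${\mathscr N}(0,\Sigma)$ density at $x/\sigma$ by $o(1)$, uniformly in $x\in\Lambda^K$. Add to $\boldsymbol\gamma$ an independent uniform point of $[0,1)^{dK}$ and divide by $\sigma$. As the cubes tile the space, the resulting density converges pointwise to the normal density, and hence in $L^1$ by Scheff\'e's lemma. Rounding gives the proposition.

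\head{Step 2: proof of \eqref{clt}.} Let $\Delta_ef$ be $f$ minus its value after the trajectory of edge $e$ has been resampled. For an index $i=(F,k)$, each monomial of $U_i$ has $e(F)$ centered factors, so
\[
\E[U_if]=\frac1{2e(F)}\sum_e\E[\Delta_eU_i\,\Delta_ef].
\]
For $j=(F',k')$ put $\Gamma_{ij}:=(2e(F))^{-1}\sum_e\Delta_eU_i\,\Delta_eU_j$. Then $\E\,\Gamma_{ij}=\E[U_iU_j]=\Sigma_{ij}+O(1/N)$.

The variance of $\Gamma_{ij}$ is $O(N^{-v(F)-v(F')})$ times a sum of bounded covariances. These are indexed by copies $B_1,B_3$ of $F$ and $B_2,B_4$ of $F'$, with a marked edge in $B_1\cap B_2$ and one in $B_3\cap B_4$. A covariance vanishes if some edge lies in only one copy, or if $B_1\cup B_2$ and $B_3\cup B_4$ have no common edge.

In a non-vanishing term, every vertex thus lies in at least two copies. Suppose every vertex lies in exactly two. If a vertex lies in $B_1$ and $B_2$, then each edge of these copies at that vertex lies in both, and so does its other endpoint. By connectedness $B_1=B_2$, and this copy is disjoint from $B_3\cup B_4$, so the term vanishes. Non-vanishing terms therefore span at most $v(F)+v(F')-1$ vertices, and ${\rm Var}\,\Gamma_{ij}=O(1/N)$.

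By hypercontractivity, $\|\Delta_eU_i\|_3=O(1/N)$. For $f=e^{{\rm i}sz\cdot U}$ with $s\in[0,1]$ we have $\Delta_ef={\rm i}s(z\cdot\Delta_eU)f+O(|z|^2|\Delta_eU|^2)$. So $g(s):=\E f$ satisfies
\[
g'(s)=-s\,(z^\top\Sigma z)\,g(s)+O\big((1+|z|)^3N^{-1/2}\big),
\]
and integration gives \eqref{clt}.

\head{Step 3: decoupling.} Fix an epoch $k$ at which the maximum in \eqref{minor} is attained. Write $t_F:=t_{F,k}$ and $P:=\sum_Ft_F\gamma_F(k)$. With $\varepsilon_w:=4^{-w}\varepsilon$, let $w$ be the largest level for which
\[
\tau:=\max_{v(F)=w}|t_F|\geqslant N^{\varepsilon_w-w/2}.
\]
Label a maximizing graph by $1,\ldots,w$, and choose a spanning tree $\mathscr T$ of it. Take disjoint vertex sets $V_1,\ldots,V_w$ of size $m:=\lfloor N^{1-\varepsilon_w/w}\rfloor$, so that $\tau^2m^w\geqslant cN^{\varepsilon_w}$. For $ij\in\mathscr T$, the edges between $V_i$ and $V_j$ form a {\it block}.

Let $\mathscr F$ be generated by all edge states except those of the block edges at epoch $k$. Given $\mathscr F$, the latter are independent, with success probabilities in $[c,1-c]$. Take two conditionally independent copies $\xi^0,\xi^1$ of them. For $\alpha\in\{0,1\}^{\mathscr T}$, let $P^\alpha$ be $P$ evaluated with copy $\alpha_{ij}$ on block $ij$. Applying the Cauchy--Schwarz inequality once for each block, and then Jensen's inequality, gives
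\[
|\phi(t)|^{2^{w-1}}\leqslant\E\,\ee\Big(\sum_\alpha(-1)^{|\alpha|}P^\alpha\Big).
\]
Only monomials with an edge in every block survive the alternating sum, and these have a vertex in every $V_i$. The sum equals $Q+R$, where $R$ comes from the levels above $w$ and
\[
Q=\sum_{u\in V_1\times\cdots\times V_w}\theta(u)\prod_{ij\in\mathscr T}\zeta_{u_iu_j},\qquad
\theta(u):=\sum_Bt_{\mathscr T\cup B}\prod_{ij\in B}\big(\one_{u_iu_j}(k)-\varrho\big).
\]
Here $\zeta:=\xi^0-\xi^1$, the set $B$ runs over the sets of pairs outside $\mathscr T$, and $t_F:=0$ for $F\notin\CC$.

\head{Step 4: removing the higher levels.} For each $\alpha$, the graph underlying $P^\alpha$ is an Erd\H{o}s-R\'enyi graph with density $\varrho$. If $v(F)>w$, then $|t_F|\leqslant N^{\varepsilon_w/4-v(F)/2}$, and at most $Cm^wN^{v(F)-w}$ copies of $F$ survive. By orthogonality and hypercontractivity, $\|R\|_M\leqslant C_MN^{-\varepsilon_w/4}$ for every $M$.

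Replacing $\ee(R)$ by its Taylor polynomial of degree $M-1$ thus costs $O(N^{-M\varepsilon_w/4})$. That polynomial is a sum of $N^{O(M)}$ bounded terms, each involving a bounded number of edges. Since $M$ is arbitrary, \eqref{minor} follows from the next claim. {\it Outside an event in $\mathscr F$ of probability at most $Ce^{-N^c}$, the conditional expectation of $\ee(Q)$, given $\mathscr F$ and both copies of any bounded set of block edges, has modulus at most $Ce^{-N^c}$.} We call the edges in this set {\it frozen}.

\head{Step 5: proof of the claim.} View $\theta$ as a function of the states of the pairs outside $\mathscr T$. Its iterated difference at the all-zero state, in the directions of $B$, equals $\sum_{B'\supseteq B}t_{\mathscr T\cup B'}(-\varrho)^{|B'\setminus B|}$. This is a signed sum of values of $\theta$. Since $|t_F|=\langle t_F\rangle$, downward induction on $B$ gives $\tau\leqslant C\max\langle\theta\rangle$. So some pattern of states has $\langle\theta\rangle\geqslant c\tau$. By the bounded differences inequality, this pattern occurs for a fraction at least $c$ of all $u$, outside an event in $\mathscr F$ of probability $Ce^{-cm^2}$.

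Under the conditioning, the non-frozen $\zeta_e$ are independent and symmetric, and
\begin{equation}\label{one}
0\leqslant\E\,\ee(\theta\zeta_e)\leqslant e^{-c\langle\theta\rangle^2},\qquad\theta\in\R.
\end{equation}
Consider a sum $S=\sum_e\theta_e\zeta_e$ over non-frozen edges, and let $\rho^2:=\sum_e\langle\theta_e\rangle^2$. By \eqref{one}, $\E\langle S\rangle^2\geqslant c(1-\E\cos2\pi S)\geqslant c\min\{1,\rho^2\}$. Reducing the $\theta_e$ modulo $1$ shows that $\E\langle S\rangle^4\leqslant3\min\{1,\rho^4\}$. The Paley--Zygmund inequality gives
\begin{equation}\label{pz}
\PP\big(\langle S\rangle\geqslant c\min\{1,\rho\}\big)\geqslant c.
\end{equation}

If $w>2$, take a leaf $j$ of $\mathscr T$ with neighbor $i$, and carry out the summation over $u_j$ in $Q$. The result has the same form for the smaller tree, with coefficients $\theta'(u')=\sum_{u_j}\theta(u)\zeta_{u_iu_j}$, where $u'$ is $u$ without $u_j$. For a fraction at least $c$ of the $u'$, at least $cm$ terms of this sum have $\langle\theta(u)\rangle\geqslant c\tau$, and $u_i$ lies on no frozen edge. By \eqref{pz}, each such $u'$ has $\langle\theta'(u')\rangle\geqslant c\min\{1,\tau\sqrt m\}$ with probability at least $c$. Coefficients with different $u_i$ are independent. By Hoeffding's inequality, a fraction at least $c$ of the new coefficients satisfy this bound, except with probability $e^{-cm}$.

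We repeat this until one block is left. Except with probability $Ce^{-cm}$, at least $cm^2$ of its coefficients are then at distance at least $c\min\{1,\tau m^{(w-2)/2}\}$ from $\Z$. By \eqref{one}, the conditional expectation of $\ee(Q)$ has modulus at most
\[
Ce^{-cm}+\exp\big(-c\min\{m^2,\tau^2m^w\}\big)\leqslant Ce^{-N^c}.
\]
This proves the claim, and with it Proposition~\ref{P1}. \hfill$\Box$

\end{document}
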